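# Minimax Regret for Cooperative Multi-Agent Reinforcement Learning with Range-Limited Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents that explore a common environment can often communicate only when they are close to one another. Their network is then generated by the unknown dynamics. It may never be connected, and whether a sample is ever shared depends on its outcome. We determine the value of cooperation in this setting. We consider $N$ agents in a discounted MDP with $S$ states and $A$ actions, where two agents share a noisy link whenever their current states are equal or adjacent in a given graph. For every graph and fixed discount factor $\gamma\ge1/2$, the minimax regret for large $T$ is $\widetilde\Theta(\sqrt{\kappa ANT})$. Here $\kappa$ is the largest sum of squared class sizes in a proper coloring of the graph with at most $N$ states per class. For vertex-transitive graphs we also find the optimal dependence on $\gamma$. No connectivity, mixing or reset assumption is made, and channel noise, quantization and collisions affect only a lower-order term. In contrast, a PAC speedup is impossible once three states are mutually out of range. The upper bound rests on a new estimator, whose weights the agents negotiate before drawing their samples.

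**Keywords:** Reinforcement Learning, Cooperative Multi-Agent Systems, State-Dependent Communication

## 1 Introduction

A group of agents can learn faster than its members would separately, since each can use the experience of the others. With unrestricted communication this gain is well understood in Reinforcement Learning (RL). Up to lower-order terms, $N$ concurrent agents learn $N$ times faster (Guo and Brunskill, 2015; Pazis and Parr, 2016).

Raveh and Meir (2019) asked how sparse and noisy communication changes this picture. They proved PAC bounds for agents that lie on a fixed graph and all report to a central learner. They left open location-dependent coordination, agents that learn by themselves, and the effect of collisions.

In navigation and information gathering, communication is sparse largely because its range is limited. We therefore put the graph on the *states*, and let two agents communicate only while their states are close. There is no learner whom everyone can reach.

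Two difficulties appear. First, the environment may split the agents into groups that never meet. Second, shared data suffer from survivorship bias. Suppose that an action sometimes leads to a trap that is out of range. However many agents try it, those who remain will hear only of the attempts that ended well. One could take a union bound over the portion of each agent's data that has arrived, but this widens confidence intervals by a factor $\sqrt N$, which is the entire gain from cooperation.

Our contributions are the following. *(i)* For every range graph we find the minimax regret, up to logarithms and a factor of at most $(1-\gamma)^{-1/2}$. This factor disappears for vertex-transitive graphs. The resulting speedup is $NS/\kappa$, whatever the noise level. *(ii)* We construct a pooled estimator that remains valid when the network depends arbitrarily on past outcomes. *(iii)* We show that PAC bounds with linear speedup cannot be extended to this setting, so that regret and PAC performance behave differently.

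To our knowledge, earlier speedup guarantees for cooperative RL require links that do not depend on the sampled transitions. With a server, nearly optimal episodic regret is known (Zheng et al., 2024; Labbi et al., 2024). For fixed graphs, see Lidard et al. (2021) and, for bandits, Barnea et al. (2024). Maity et al. (2026) allow time-varying graphs, but assume a generative model and mixing over windows of fixed length. Proximity-based communication has been studied for planning (DeWeese and Qu, 2024) and for information spreading (Srivastava and Dames, 2026).

Closest in spirit is the work of Cesa-Bianchi et al. (2020) on full-information online learning over a fixed graph. They obtain regret governed by the independence number when agents are activated at random. They also show that outcome-dependent activations defeat naive sharing. Their remedy is a clique cover fixed in advance, which is unavailable when the network changes.

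## 2 Background, model, and definitions

There are $S\ge2$ states, $A\ge2$ actions and a discount factor $\gamma$. We write $H=1/(1-\gamma)$. Playing the pair $z=(s,a)$ produces an *outcome* $(r,s')$, a reward and a next state, drawn from an unknown law $p_z$. We take $r\in\{0,1\}$. This loses no generality for rewards in $[0,1]$, which can be rounded at random without changing their mean.

For a function $f$ of the outcome, $pf$ and $\mathrm{sd}_pf$ denote its mean and standard deviation under $p$, and $\mathrm{rg}f=\max f-\min f$. Let $V^*$ and $Q^*$ be the optimal value functions, and set
$$f_V(r,s')=r+\gamma V(s'),\qquad f^*=f_{V^*},\qquad \sigma(z)=\mathrm{sd}_{p_z}f^*,\qquad \Delta(z)=V^*(s)-Q^*(z).$$

The $N$ agents start at arbitrary states and act concurrently, without resets. Agent $i$ plays $z_{i,t}=(s_{i,t},a_{i,t})$ at step $t$. Given the past and the actions, the outcomes of different agents are independent.

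A *range graph* $\Gamma$ is an undirected graph on the states. Two agents are *in contact* at a step if their states are equal or adjacent in $\Gamma$. An agent observes its own trajectory, the identities of its contacts, and the signals that they send it. The agents may share random bits. We describe the quality of the links by a single quantity.

**Assumption 1.** For every $\ell$ and $\delta$ there are an integer $B=B(\ell,\delta)$ and a coding scheme with the following property. Suppose each agent fixes an $\ell$-bit message at the start of a time interval, and moves during the interval without using the signals it receives there. Then two agents that are in contact in at least $B$ of its steps decode each other's messages with probability at least $1-\delta$.

The assumption covers the usual restrictions.

- Ideal links have $B=1$.
- One use per step of a memoryless channel of positive capacity gives $B=O(\ell+\ln(1/\delta))$, with a channel-dependent constant (Gallager, 1968).
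- Suppose that symbols in $[0,H]$ suffer independent sub-Gaussian noise with parameter $\sigma_c$, and a quantization error of at most $H/4$. Repeating each bit as $0$ or $H$ gives $B=O(\ell(1+\sigma_c^2/H^2)\ln(2\ell/\delta))$.
- If simultaneous transmissions collide, one ordered pair, chosen with the shared bits, may transmit in each step. This replaces $B$ by $O(N^2(B+\ln(1/\delta)))$.

Let $V^\pi_{i,t}$ be the expected discounted return of agent $i$ from step $t$, given the history $\mathcal F_t$ of the system. The Bellman equation gives
$$V^*(s_{i,t})-V^\pi_{i,t}=E\Big[\sum_{k\ge0}\gamma^k\Delta(z_{i,t+k})\,\Big|\,\mathcal F_t\Big].\tag{1}$$
The *Total Cost of Exploration* (Pazis and Parr, 2016) and the *regret* are
$$TCE_\epsilon=\sum_{i=1}^N\sum_{t=1}^\infty\big(V^*(s_{i,t})-V^\pi_{i,t}-\epsilon\big)_+,\qquad \mathrm{Reg}(T)=E\sum_{i=1}^N\sum_{t=1}^T\big(V^*(s_{i,t})-V^\pi_{i,t}\big).$$
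The minimax regret $\mathrm{Reg}^*(T)$ is the infimum over algorithms of the supremum over MDPs and initial states. For a single agent and large $T$ it is $\widetilde\Theta(\sqrt{H^3SAT})$ (He et al., 2021). Throughout, tildes hide powers of $\ln(2NSAHT)$.

**Definition 1.** A set of states is *separated* if it has at most $N$ elements, no two of which are adjacent. Let $\alpha$ be the largest size of a separated set, and let
$$\kappa=\max\Big\{\sum_c|I_c|^2:\ I_1,I_2,\ldots\text{ is a partition of the states into separated sets}\Big\}.$$

Note that $S\le\kappa\le\alpha S\le NS$.

## 3 Range limitation tolerant exploration

Each agent plans optimistically by itself, using estimates of the laws $p_z$ that are built jointly. Algorithm 1 describes the planning and Algorithm 2 the estimation.

With $C_0$ a large absolute constant, let
$$\Lambda=\lceil C_0\ln(2NSAHT)\rceil,\quad \lambda=\frac1{4SH^2},\quad M=3\alpha^3,\quad L=\lceil\log_2NT\rceil.$$
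The *accuracy levels* are $\theta_l=\lambda2^{-l}$ for $0\le l\le L$. Messages will have $\ell=O(NS^2A\Lambda^2)$ bits, and we put $B=B(\ell,e^{-\Lambda})$.

A *round* consists of $MB$ steps. A *period* consists of $\lceil H\rceil M\Lambda$ rounds, that is, of $b=\lceil H\rceil M^2B\Lambda$ steps. Each agent fixes one message at the start of each round. Two agents *exchange* in a round if they are in contact in at least $B$ of its steps. By convention, every agent exchanges with itself.

> **Algorithm 1: Optimistic exploration (for each agent)**
>
> Run one copy of Algorithm 2 for every pair $z$ and every accuracy level. At the start of each period:
>
> 1. For each $z$, take the stored estimate $\hat p$ with the smallest level $\theta$, if there is one. Let $\Phi_z(f)$ be the maximum of $qf$ over probability laws $q$ on the support of $\hat p$ with $\sum_o(q(o)-\hat p(o))^2/\hat p(o)\le\theta^2$.
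> 2. Define $\mathcal TQ(z)=\min\{H,\ \Phi_z(f_V)+3\theta\}$, where $V(s)=\max_aQ(s,a)$. If there is no estimate for $z$, define $\mathcal TQ(z)=H$.
> 3. Throughout the period, act greedily with respect to the fixed point $Q$ of $\mathcal T$.

The operator $\mathcal T$ is a monotone $\gamma$-contraction of $[0,H]^{SA}$, so its fixed point exists.

To describe Algorithm 2, fix $z$ and a level $\theta$, and let
$$m=\frac{216\Lambda}{\theta^2},\qquad\beta=\frac{\lambda\theta}{100},\qquad\mu=\min\Big\{\beta,\frac bm\Big\},\qquad c_0=\Big\lceil\frac N\mu\Big\rceil.$$
Agent $j$ divides its own plays of $z$ into consecutive *batches* of size $b$, numbered from $0$. Batch $n$ has an empirical outcome law $\hat p_{j,n}$ and a weight $\omega_{j,n}$, initially zero.

*Stage* $n$ of agent $j$ consists of the periods at whose start it has completed exactly $n$ batches. At the end of that stage it has made fewer than $(n+2)b$ plays of $z$. Hence **a stage contains fewer than $2b$ plays of $z$, and batch $n+2$ begins only after stage $n$ has ended**.

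The weight of batch $n+2$ is built up during stage $n$, through *trades* in which $j$ is the seller. A trade is a bookkeeping entry that increases the *capital* of both parties.

The *report* of $j$ at the end of round $u$ consists of the stamp $u$ and the vector $\sum_n\omega_{j,n}\hat p_{j,n}$, summed over its completed batches. Each agent keeps a *table* containing the latest report that it has seen from every agent.

> **Algorithm 2: Negotiated weights (for one pair $z$ and one level $\theta$)**
>
> Every agent $i$ starts with capital $c_i=c_0$ and a table of zero reports with stamp $0$. In each round:
>
> 1. Each agent's message contains its table, its capital, its stage number, and whether (a) and (b) below hold for it.
> 2. An ordered pair (buyer $i$, seller $j$) that exchanges in this round, possibly with $i=j$, makes a trade if, at the start of the round, neither agent is certified and:
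>    - (a) the rates of $j$'s sales in its current stage sum to less than $\beta$;
>    - (b) the rates of $i$'s purchases in the current period sum to less than $\beta$;
>    - (c) the rates of the $(i,j)$-trades in $j$'s current stage sum to less than $\mu$.
> 3. The *rate* $\rho$ of the trade is $\mu/N$ plus the total rate of earlier $(i,j)$-trades in the current period. Its *amount* is $x=\lfloor\rho\min\{c_i,c_j\}\rfloor$, using the capitals at the start of the round.
> 4. The amount is added to both capitals (once if $i=j$), and to $\omega_{j,n+2}$, where $n$ is the seller's stage.
> 5. Each agent merges the tables it received into its own, keeping the latest reports, and updates its own report.
> 6. Let $\Omega$ be the total mass of the vectors in an agent's table. When first $\Omega\ge Nc_0$, the agent becomes *certified*. It permanently stores their sum, divided by $\Omega$, as its estimate $\hat p$. It continues to relay tables.

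Both parties can compute a trade from the two messages and their record of earlier trades. Lemma 5 below bounds all capitals by $7Nc_0$. After reports are multiplied by $b$, every transmitted number is therefore an integer of $O(\Lambda)$ bits, which gives the stated message length.

## 4 Range-limited exploration bounds

We state the main results here and give full proofs in the Appendix.

**Theorem 1.** Under Assumption 1, for every range graph, MDP, choice of initial states and horizon $T$, Algorithm 1 satisfies
$$\mathrm{Reg}(T)=\widetilde O\Big(\sqrt{H^3\min\{H\kappa,\alpha S\}\,ANT}\ +\ \alpha^7S^3AH^7NB\Big).$$

**Proof sketch.** Call two agents *partners* in a period if they exchange in at least $\Lambda$ of its rounds. Let $G_{j,k}\ge1$ be the number of partners of $j$ in period $k$, including itself. Theorem 4 below shows that a sample drawn by an agent with $G$ partners does the work of $G$ private samples. Agents that are not partners almost always occupy a separated set, which bounds suitable sums of $1/G$. The Cauchy–Schwarz inequality combines these two facts.

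**Theorem 2.** Let $\gamma\ge1/2$ and $T\ge SAH$. For every range graph, even with ideal links and instantaneous relaying,
$$\mathrm{Reg}^*(T)\ge c\sqrt{\frac{H^3\kappa ANT}{1+\log_2\alpha}},$$
where $c>0$ is an absolute constant.

**Proof sketch.** The dynamics carry several teams from one color class to the next. Each team passes through the same states, but no two teams ever meet, so each must learn alone.

**Corollary 1.** Under Assumption 1, let $\gamma\ge1/2$ and $T\ge\mathrm{poly}(S,A,H)NB^2$, for a suitable fixed polynomial.

1. For every range graph and fixed $\gamma$, $\ \mathrm{Reg}^*(T)=\widetilde\Theta(\sqrt{\kappa ANT})$.
2. For every vertex-transitive range graph, $\ \mathrm{Reg}^*(T)=\widetilde\Theta(\sqrt{H^3\alpha SANT})$, uniformly in $\gamma$.

The second part follows because $\kappa\ge\alpha S/4$ for such graphs (Lemma 1).

Compared with isolated agents, the regret is divided by $\sqrt{NS/\kappa}$, so the speedup is $NS/\kappa$. Three examples illustrate this.

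- If agents communicate only when they occupy the same state, the speedup is of order $\max\{1,N/S\}$.
- On a wrap-around square grid with communication radius $R$ smaller than its side, it is of order $\max\{1,N(R+1)^2/S\}$. This is the number of agents that would be within range if they were spread uniformly.
- If $\Gamma$ consists of a clique and $\sqrt S$ isolated states, then $\kappa\le4S$. The speedup is of order $N$, although the independence number exceeds $\sqrt S$.

The links enter Theorem 1 only through $B$. In particular, collisions do not make sparse networks preferable in the leading term, since adding edges to $\Gamma$ cannot increase $\kappa$. The algorithm may use $S$ in place of $\alpha$ in the definition of $M$. This changes only the second term, and the agents then need not know $\Gamma$.

We next explain why we measure regret. With a central learner and noiseless links, the bound of Raveh and Meir (2019) gives $TCE_\epsilon=\widetilde O(SAH^4/\epsilon+NSAH^2)$, in which the coefficient of $1/\epsilon$ is independent of $N$. No such bound is possible here.

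**Theorem 3.** Suppose that $\Gamma$ has three pairwise non-adjacent states and $0<\epsilon\le2^{-11}$. For every algorithm, even with ideal links, there is an MDP with a common initial state such that
$$P\big(TCE_\epsilon\ge c\,NAH^2/\epsilon\big)\ge c,$$
where $c>0$ is an absolute constant.

In the proof, the environment releases the agents one at a time and makes each learn alone. Theorem 1 shows that it can do so only by using a great deal of time.

## 5 Estimation and sample weighting

This section states the guarantee for Algorithm 2. Fix $z$ and $\theta$. A play of $z$ is *early* if its agent was not certified at the start of the current period. For a play by agent $j$ in period $k$, write $G=G_{j,k}$.

**Theorem 4.** Run Algorithm 2 for $T$ steps, where $b$ divides $T$, and suppose that all exchanged messages are decoded correctly.

1. For each fixed $f$, with probability at least $1-e^{-\Lambda/2}$, every stored estimate satisfies
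$$|\hat pf-p_zf|\le\theta\,(\mathrm{sd}_{p_z}f+\lambda\,\mathrm{rg}f).\tag{2}$$
2. On every run, the early plays can be divided into $O(\alpha bN\Lambda/(\lambda\theta))$ *exceptional* plays and a set of *regular* plays with
$$\sum_{\text{regular plays}}G=O(N\Lambda^2/\theta^2).\tag{3}$$

If all agents are partners, (3) says that $\widetilde O(\theta^{-2})$ regular plays suffice for the entire group. If each agent is alone, each needs that many.

**Proof sketch.** A batch is sold before it is drawn, so the errors of the batches bought by a fixed agent form a martingale. The weighted data in a table are almost a sum of $N$ such martingales. The difference comes from each agent's last few transactions, whose value is a small fraction of its capital. Because trades are proportional to capital, each martingale is also small relative to its owner's capital. Finally, the capitals add up to at most a constant times the weight in the table.

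For (3), each trade multiplies the smaller of the two capitals by about $1+\rho$. No capital grows by more than a factor $7N$, so the total rate of all trades is $O(N\ln(7N))$.

Weights chosen before sampling are a known remedy for adaptive data collection (Hadad et al., 2021). The additional problem here is that the set of samples that arrives is chosen *after* sampling. Part 1 uses only that exchanges are symmetric and do not depend on future outcomes. With ideal links, it therefore holds even if an adversary chooses the network after seeing all past outcomes.

## 6 Closing remarks

We have shown that the value of range-limited cooperation is governed by the colorings of the range graph, and that link quality affects only the time needed to reach this rate.

Several questions remain. When $\kappa$ is much smaller than $\alpha S$, our bounds may differ by a factor $\sqrt H$. We have not optimized the second term of Theorem 1. It is linear in $N$ for ideal links but quadratic for links of fixed capacity, because a table holds $N$ reports. Finally, the minimax problem allows arbitrary dynamics, and it would be interesting to know when restricting the agents to short moves improves the rate.

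## Appendix A. Exploration bound proofs

This appendix proves Theorems 1–3. The proof of Theorem 1 uses Theorem 4, which is proved in Appendix B. That proof uses only Lemma 2 from the present appendix.

### A.1 Separated sets and partners

Repeatedly remove a largest separated set from the remaining states. Let $w_s$ be the size of the set with which $s$ is removed. The next lemma follows the analysis of greedy covering (Chvátal, 1979).

**Lemma 1.** We have $\sum_sw_s\le\kappa$, and $\sum_{s\in I}1/w_s\le1+\ln\alpha$ for every separated set $I$. If $\Gamma$ is vertex-transitive, then $\kappa\ge\alpha S/4$.

**Proof.** The sum $\sum_sw_s$ is the sum of squared sizes of the removed sets, so it is at most $\kappa$.

List the elements of $I$ in reverse order of removal. Just before the $r$-th is removed, at least $r$ elements of $I$ remain, and they form a separated set. Its weight is therefore at least $r$, which gives the harmonic bound.

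Now let $\Gamma$ be vertex-transitive. While at least $S/2$ states remain, the image of a largest separated set under a random automorphism contains on average at least $\alpha/2$ of them. Hence at least $S/2$ states have $w_s\ge\alpha/2$. ∎

**Lemma 2.** On every run and for every period $k$,
$$\sum_j\frac1{G_{j,k}}\le\alpha,\qquad\sum_j\ \sum_{t\in\text{period }k}\frac1{G_{j,k}\,w_{s_{j,t}}}\le b\,(2+\ln\alpha).$$

**Proof.** Two non-partners exchange in less than a $1/M$ fraction of the rounds. In each other round they are in contact in less than a $1/M$ fraction of the steps. So they are in contact in fewer than $2b/M$ steps of the period.

Let $J$ be a set of pairwise non-partners. Among any $\alpha+1$ agents, some two are in contact at every step. Since $\binom{\alpha+1}2\cdot2b/M<b$, it follows that $|J|\le\alpha$.

Outside at most $\alpha^2b/M$ steps, the members of $J$ occupy distinct states that form a separated set. By Lemma 1,
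$$\sum_{j\in J}\sum_t\frac1{w_{s_{j,t}}}\le b(1+\ln\alpha)+\frac{\alpha^3b}M\le b(2+\ln\alpha).$$

We finish with the Caro–Wei argument (see Alon and Spencer, 2016). Order the agents uniformly at random, and let $J$ contain those that precede all their other partners. Its members are pairwise non-partners, and $P(j\in J)=1/G_{j,k}$. Taking expectations in the two bounds proves the lemma. ∎

### A.2 Optimistic planning

The next two lemmas adapt standard variance arguments (Lattimore and Hutter, 2014; Azar et al., 2017). The use of a $\chi^2$ ball to produce a variance bonus follows Namkoong and Duchi (2017).

Define the *cost* of a play of $z$ to be $e=\theta(2\sigma(z)+7)$ if the agent is using an estimate of level $\theta$ for $z$, and $e=H$ if it has none.

**Lemma 3.** Suppose an agent's estimates satisfy (2) for $f^*$ and for the indicator of every outcome. Let $Q$ be its fixed point, and let $D=V-V^*$. Then $D\ge0$, and every greedy play $z=(s,a)$ satisfies
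$$\Delta(z)\le e+E_{p_z}D(s')-D(s).\tag{4}$$

**Proof.** Consider a pair $z$ with an estimate, and write $p=p_z$ and $\sigma=\sigma(z)$. For every outcome $o$,
$$|\hat p(o)-p(o)|\le\theta\big(\sqrt{p(o)}+\lambda\big).\tag{5}$$
Let $d=|\sqrt{\hat p(o)}-\sqrt{p(o)}|$. If $d>0$, dividing (5) by $\sqrt{\hat p(o)}+\sqrt{p(o)}$ gives $d\le\theta+\theta\lambda/d$. As $\theta\le\lambda$, this implies $d\le2\lambda$.

For $f$ with values in $[0,H]$ we have $\mathrm{sd}_qf=\min_{y\in[0,H]}\|\sqrt q\,(f-y)\|_2$. There are $2S$ outcomes, so
$$|\mathrm{sd}_{\hat p}f-\mathrm{sd}_pf|\le2\lambda H\sqrt{2S}\le1.\tag{6}$$
For such $f$ we also have
$$\hat pf+\theta\,\mathrm{sd}_{\hat p}f-\theta^2H\ \le\ \Phi_z(f)\ \le\ \hat pf+\theta\,\mathrm{sd}_{\hat p}f.\tag{7}$$
The upper bound is the Cauchy–Schwarz inequality. For the lower bound, take $q=\hat p\cdot(1+\theta(f-\hat pf)/\mathrm{sd}_{\hat p}f)$ if $\mathrm{sd}_{\hat p}f\ge\theta H$, and $q=\hat p$ otherwise.

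By (2), (6) and (7),
$$\Phi_z(f^*)\ge Q^*(z)-\theta(\sigma+\lambda H)+\theta(\sigma-1)-\theta^2H\ge Q^*(z)-3\theta.$$
Thus $\mathcal TQ^*\ge Q^*$. Monotonicity and contraction give $Q\ge Q^*$, and hence $D\ge0$.

Let $g=f_V-f^*=\gamma D(s')$. It takes values in $[0,H]$, so $p(g^2)\le H\,pg$. By (5) and (6),
$$\hat pg\le pg+\theta\sqrt{2SH\,pg}+\theta,\qquad\mathrm{sd}_{\hat p}f_V\le\sigma+\sqrt{H\,pg}+1.$$
Also $\hat pf^*\le Q^*(z)+\theta\sigma+\theta$ by (2). Substituting these bounds into (7) and the fixed-point equation gives
$$Q(z)-Q^*(z)\le pg+\theta\sqrt{6SH\,pg}+2\theta\sigma+6\theta.$$
The second term is at most $pg/H+\frac32SH^2\theta^2\le pg/H+\theta$. Since $\gamma(1+1/H)\le1$, we obtain
$$Q(z)-Q^*(z)\le E_{p_z}D(s')+e.$$
This also holds when there is no estimate, as then $e=H$. For a greedy play, $Q(z)-Q^*(z)=D(s)+\Delta(z)$, which proves (4). ∎

**Lemma 4.** For each agent and period, with probability at least $1-2^{-\Lambda}$, the sum of $\sigma^2(z_t)$ over the period is at most $9Hb\Lambda$.

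**Proof.** Let $U_t=H-V^*(s_t)\in[0,H]$. Then $H-Q^*(z_t)\ge U_t$, and
$$\big(H-f^*(r_t,s_{t+1})\big)^2\le(1+\gamma U_{t+1})^2\le U_{t+1}^2+2H.$$
Therefore $\sigma^2(z_t)\le E[U_{t+1}^2\mid\mathcal F_t,z_t]-U_t^2+2H$. From any stopping time, the expected sum over the rest of the period is thus at most $H^2+2Hb\le v:=3Hb$. Each term is also at most $v$.

Cut the period into stretches, ending a stretch as soon as its sum exceeds $2v$. Each stretch has sum at most $3v$. By Markov's inequality, each is completed with conditional probability at most $1/2$. A total above $3v\Lambda$ requires $\Lambda$ completed stretches. ∎

### A.3 Regret upper bound

**Proof of Theorem 1.** If $T<b$, the trivial bound $NTH$ suffices. Otherwise we run the algorithm to the end of the period containing $T$, which at most doubles the horizon. We may thus assume that $b$ divides $T$.

Couple the system with one in which decoding is always correct. They differ with probability at most $N^2Te^{-\Lambda}$, which changes the regret by $O(1)$. We analyze the error-free system.

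Summing (1), the coefficient of $\Delta(z_{i,t})$ for $t\le T$ is $H(1-\gamma^t)$. Later steps contribute between $0$ and $H^2$ per agent. Since $\gamma^H\le1/2$,
$$\frac H2\,E\sum_i\sum_{H\le t\le T}\Delta(z_{i,t})\ \le\ \mathrm{Reg}(T)\ \le\ H\,E\sum_i\sum_{t\le T}\Delta(z_{i,t})+NH^2.\tag{8}$$

Let $\mathcal E$ be the event that the hypothesis of Lemma 3 and the conclusion of Lemma 4 hold for all agents and periods. By Theorem 4 and a union bound, $P(\mathcal E)\ge1-1/(NT)$. Outside $\mathcal E$, (4) holds with $3H$ added to its right side.

Take expectations in (4) and sum over steps and agents. The differences $D(s_{t+1})-D(s_t)$ telescope between changes of an agent's $Q$-function, and there are at most $SA(L+1)$ changes per agent. Hence
$$E\sum_{i,t}\Delta(z_{i,t})\le E\Big[\mathbf 1_{\mathcal E}\sum_{\text{plays}}e\Big]+\widetilde O(NSAH).\tag{9}$$

It remains to bound the total cost on $\mathcal E$. A play without an estimate is early for level $\theta_0$. A play using level $\theta_{l-1}$, with $1\le l\le L$, is early for level $\theta_l$. Three groups of plays have lower-order cost.

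- By Theorem 4 and $G\ge1$, there are $\widetilde O(SA\,\alpha bN/\lambda^2)$ plays without an estimate. Each costs $H$.
- Plays using level $\theta_L$ cost $O(H)$ in total.
- Plays using level $\theta_{l-1}$ that are exceptional for $\theta_l$ cost $O(H\theta_l)$ each. Over all pairs and levels, they cost $\widetilde O(SAH\alpha bN/\lambda)$.

Together these groups cost $\widetilde O(\alpha S^3AH^5Nb)$.

Let $\mathcal R_l$ be the set of plays that use level $\theta_{l-1}$ and are regular for $\theta_l$. For any positive weights $u_s$ on the states, the Cauchy–Schwarz inequality and (3) give
$$\sum_{\mathcal R_l}e\ \le\ 14\theta_l\sqrt{\sum_{\mathcal R_l}Gu_s}\ \sqrt{\sum_{\mathcal R_l}\frac{(\sigma+1)^2}{Gu_s}}\ \le\ O(\Lambda)\sqrt{NA\sum_su_s}\ \sqrt{\sum_{\text{all plays}}\frac{(\sigma+1)^2}{Gu_s}}.$$

We use two choices of weights. With $u_s=w_s$, Lemma 1 gives $\sum_su_s\le\kappa$. Since $\sigma\le H$, Lemma 2 bounds the last sum by $4H^2T(2+\ln\alpha)$. With $u_s=1$, we have $\sum_su_s=S$, and Lemmas 2 and 4 bound the last sum by $O(\alpha HT\Lambda)$.

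Summing over levels, the regular plays cost $\widetilde O\big(\sqrt{H\min\{H\kappa,\alpha S\}ANT}\big)$. Substituting into (9) and (8), with $b=\widetilde O(\alpha^6HB)$, proves the theorem. ∎

### A.4 Lower bounds

We use the change of measure of Auer et al. (2002). If $P_0,P_1,\ldots,P_A$ are probability laws and $0\le W_a\le W$, then the inequalities of Pinsker and Jensen give
$$\frac1A\sum_aE_aW_a\ \ge\ \frac1A\sum_aE_0W_a-W\sqrt{\frac1{2A}\sum_a\mathrm{KL}(P_0\|P_a)}.\tag{10}$$

**Proof of Theorem 2.** *Separating the teams.* Take a partition attaining $\kappa$, and group its classes by size into intervals $[h,2h)$, with $h$ a power of two. Some interval contains $d$ classes, where $h^2d\ge\kappa/(4(1+\log_2\alpha))$.

If $h\ge2$, let $k=h/2$ and choose $k$ disjoint pairs of states in each of these classes. Call the pairs *sites*. Number the $n=kd$ sites by $\mathbb Z_n$, so that site $x$ lies in class $x\bmod d$. If $h=1$, take $k=1$ and any $n=\lfloor S/2\rfloor$ disjoint pairs. In both cases $k\le N$ and
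$$kn\ge\frac{\kappa}{16(1+\log_2\alpha)}.$$

Every action moves an agent from site $x$ to site $x+1$. Unused states are absorbing and are never reached. Divide the agents into $k$ teams of size at most $2N/k$. Start team $u\in\{0,\ldots,k-1\}$ at site $ud$. Different teams always occupy different sites of one separated set, so they are never in contact.

*The learning problem.* Within the sites we run a two-state chain like that of Jaksch et al. (2010). Site $x$ has a state $x^+$ with reward $1$ and a state $x^-$ with reward $0$. All agents start with sign $-$. Put
$$q=\frac1{4H},\qquad\eta=\frac1{192}\sqrt{\frac{knAq}{NT}}.$$
Since $T\ge SAH$, we have $\eta\le q$. At each move the sign changes with probability $q$, except that one good action $a_x$ at $x^-$ changes it with probability $q+\eta$. The actions $a_x$ are independent and uniform.

The optimal value depends only on the sign, and
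$$V^+-V^-=\frac1{1-\gamma+\gamma(2q+\eta)}\ge\frac H2.$$
A wrong action at $x^-$ therefore has gap at least $\eta H/4$. Under any policy, the probability $y_t$ of sign $-$ satisfies $y_{t+1}\ge q+(1-3q)y_t$, so $y_t\ge1/3$. This remains true if a site has no good action.

Fix a team of size $N'$, a site $x$, and the good actions at all other sites. Let $\nu=N'T/n$. Let $P_a$ be the law of the team's history when $a_x=a$, and let $P_0$ be its law when $x$ has no good action.

The team makes at most $2\nu$ visits to site $x$. At least $\nu/4$ of them occur after step $T/2$. Let $W_a$ count its plays at $x^-$ in steps $(T/2,T]$ with an action other than $a$. Then $W_a\le2\nu$ and $\frac1A\sum_aE_0W_a\ge\nu/24$.

Each play of $(x^-,a)$ contributes at most $2\eta^2/q$ to $\mathrm{KL}(P_0\|P_a)$, and other plays contribute nothing. The square root in (10) is thus at most $\eta\sqrt{2\nu/(Aq)}\le1/96$. It follows that $\frac1A\sum_aE_aW_a\ge\nu/48$.

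Summing over teams and sites, the expected number of wrong plays in steps $(T/2,T]$ is at least $NT/48$. As $T/2\ge H$, (8) shows that for some choice of good actions
$$\mathrm{Reg}(T)\ge\frac H2\cdot\frac{\eta H}4\cdot\frac{NT}{48}=\frac{\sqrt{H^3knANT}}{384^2}.\qquad∎$$

**Proof of Theorem 3.** Let $s_0,s_1,s_2$ be pairwise non-adjacent. Put $\eta=128\epsilon/H$ and $K=\lfloor A/(128\eta^2)\rfloor$. Then $\eta\le1/16$ and $K\ge2H$.

All agents start at $s_0$, and transitions ignore the actions. At each step, an agent at $s_0$ moves to $s_1$ with probability $1/(10N^2K)$. An agent at $s_1$ moves to the absorbing state $s_2$ with probability $1/K$. Otherwise agents stay where they are. Rewards vanish outside $s_1$. At $s_1$ they have mean $1/2+\eta$ for one uniformly chosen action, and mean $1/2$ for the others.

Let $K_i$ be the time that agent $i$ spends at $s_1$. Then $EK_i=K$, $EK_i^2\le2K^2$ and $P(K_i\ge K)\ge1/e$. A union bound shows that, with probability at least $9/10$, no two agents are ever at $s_1$ together. So with probability at least $1/4$, agent $i$ stays at $s_1$ alone for at least $K$ steps.

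Condition on state paths with this property. The paths are independent of the good action, and so is everything known to the agents at $s_0$. Agent $i$ therefore faces the bandit problem at $s_1$ without help.

Apply (10) to its number of wrong plays in steps $(K/2,K]$ of its stay, with $P_0$ the law under which all means are $1/2$. Each play of the good action contributes at most $4\eta^2$ to the divergence. The expected number of wrong plays is thus at least
$$K/4-K\sqrt{2\eta^2K/A}\ge K/8.$$
By (1), each of them contributes at least $\eta H/2$ to the expected sum of $V^*-V^\pi$ over the stay. Unconditionally, that expected sum is at least $\eta HK/64=2\epsilon K$.

Let $Z$ be the part of $TCE_\epsilon$ incurred at $s_1$. For some good action, $EZ\ge N(2\epsilon K-\epsilon K)=N\epsilon K$. Also $Z\le\eta H\sum_iK_i$, so $EZ^2\le2\cdot128^2(N\epsilon K)^2$. The Paley–Zygmund inequality gives $P(Z\ge N\epsilon K/2)\ge2^{-17}$. Finally, $N\epsilon K/2\ge2^{-23}NAH^2/\epsilon$. ∎

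## Appendix B. Estimation proofs and properties

Throughout this appendix $z$ and $\theta$ are fixed. Time $u$ means the end of round $u$, and $c_i(u)$ is the capital of agent $i$ at that time. For a set $\mathcal X$ of trades, $x(\mathcal X)$ is its total amount. Note that $\mu\le\beta\le1/100$.

### B.1 Properties of the trades

The rates follow a doubling rule familiar from distributed fractional matching (see Fischer, 2017). In one round, each of the sums in conditions (a), (b) and (c) increases by at most its previous value plus $\mu$. It increases only if it was below its threshold. Hence, at all times,
$$\text{the sums in (a) and (b) are at most }3\beta,\qquad\text{the sum in (c) is at most }3\mu.\tag{11}$$

Consider any agent's table at any time. Let $\tau_i$ be the stamp of its report from agent $i$, and let $\Omega$ be its total mass. The stamps describe a causal past in the sense of Lamport (1978):
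$$\text{if $i$ and $j$ exchange in a round }v\le\tau_i,\text{ then }v\le\tau_j+1.\tag{12}$$
Indeed, tables are always forwarded whole. By induction, a table containing $i$'s report with stamp $\tau_i$ is at least as recent, in every entry, as $i$'s own table at time $\tau_i$. That table has a report from $j$ with stamp at least $v-1$.

For a trade with buyer $i$ and seller $j$ in round $v$, we say that it belongs to

- $\mathcal K$, if its batch is complete at time $\tau_j$;
- $\mathcal P$, if $v\le\tau_i$;
- $\mathcal S$, if $v\le\tau_j$.

Thus $\Omega=x(\mathcal K)$. Since a batch is sold before it begins, $\mathcal K\subseteq\mathcal S$. Put $\Xi=\sum_ic_i(\tau_i)$.

**Lemma 5.** Every table satisfies
$$x\big((\mathcal P\cup\mathcal S)\setminus\mathcal K\big)\le9\beta\,\Xi,\qquad x(\mathcal K\setminus\mathcal P)\le3\beta\,\Xi,\qquad\Xi\le2Nc_0+4\Omega.$$
Moreover, no capital ever exceeds $7Nc_0$.

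**Proof.** Fix a seller $j$, and let $n$ be the number of batches it has completed at time $\tau_j$. By (12), each of its sales in $(\mathcal P\cup\mathcal S)\setminus\mathcal K$ has $v\le\tau_j+1$. Such a sale is made in a stage numbered at most $n$, and concerns a batch numbered at least $n$. It therefore belongs to stage $n-2$, $n-1$ or $n$. By (11), these sales have total rate at most $9\beta$. Each has amount at most $\rho\,c_j(v-1)\le\rho\,c_j(\tau_j)$. Summing over $j$ proves the first inequality.

A trade in $\mathcal K\setminus\mathcal P$ has $v\le\tau_j$ and $v>\tau_i$. By (12) with the roles exchanged, $v=\tau_i+1$. The purchases of $i$ in this one round have total amount at most $3\beta c_i(\tau_i)$. Summing over $i$ proves the second inequality.

By the definition of the capitals and the first inequality,
$$\Xi\le Nc_0+x(\mathcal P)+x(\mathcal S)\le Nc_0+2\Omega+18\beta\,\Xi.$$
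As $18\beta\le1/2$, the third inequality follows.

Apply it to the table of an uncertified agent, for which $\Omega<Nc_0$. The agent's current capital is one of the terms of $\Xi$, so it is less than $6Nc_0$. One round multiplies a capital by at most $1+6\beta$, and certified agents do not trade. This gives the bound $7Nc_0$. ∎

**Lemma 6.** The total rate of all trades is at most $R:=4N\ln(7N)$.

**Proof.** Every trade has $\rho\min\{c_i,c_j\}\ge\mu c_0/N\ge1$. Its amount is therefore at least $\rho\min\{c_i,c_j\}/2$.

Let $y_i\le6\beta\le1$ be the relative increase of $c_i$ in a round. Charging each trade to the party with the smaller capital, we see that $\sum_iy_i$ is at least half of the round's total rate. Since $\ln(1+y_i)\ge y_i/2$, the sum $\sum_i\ln c_i$ increases by at least a quarter of that rate. By Lemma 5, its increase over the whole run is at most $N\ln(7N)$. ∎

### B.2 Accuracy of the estimates

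We use the following form of the inequality of Freedman (1975). Suppose that martingale differences $X_t$ satisfy $|X_t|\le Y$, and that their conditional variances sum to at most $W$ almost surely. Then, with probability at least $1-2e^{-\Lambda}$,
$$\Big|\sum_tX_t\Big|\le\sqrt{2W\Lambda}+\tfrac23Y\Lambda.$$

**Proof of Theorem 4, part 1.** Write $p=p_z$. For each batch, let $\xi$ be $1/b$ times the sum of $f(o)-pf$ over those of its plays that are made by step $T$. Then $|\xi|\le\mathrm{rg}f$. For a completed batch, $\xi=\hat p_{j,n}f-pf$. For an agent $i$ and a deterministic time $\tau$, define
$$Z_{i,\tau}=\sum_{\text{purchases of $i$ in rounds }v\le\tau}x\,\xi,$$
where $\xi$ refers to the batch purchased.

Order all plays of $z$ by step, and then by agent. We can write $Z_{i,\tau}=\sum_{\text{plays}}a\,(f(o)-pf)$, where $ba$ is the total amount of $i$'s purchases of that play's batch in rounds up to $\tau$. All sales of a batch precede its first play, so the coefficients $a$ are predictable. They satisfy
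$$0\le a\le\frac{3\mu\,c_i(\tau)}b\le\frac{3c_i(\tau)}m,\qquad\sum a\le c_i(\tau).\tag{13}$$
The first bound follows from (11), since all sales of a batch occur in one stage. The second holds because every purchase is added to $i$'s capital.

The capital $c_i(\tau)$ is random, so we fix an integer $c\le7Nc_0$ and truncate. Replace a coefficient by zero if it exceeds $3c/m$, or if it would take the running sum of coefficients above $c$. The new coefficients are predictable and satisfy $\sum a^2\le3c^2/m$. By Freedman's inequality, with probability at least $1-2e^{-\Lambda}$, the truncated sum has absolute value at most
$$c\Big(\sqrt{\frac{6\Lambda}m}\,\mathrm{sd}_pf+\frac{2\Lambda}m\,\mathrm{rg}f\Big)=c\Big(\frac\theta6\,\mathrm{sd}_pf+\frac{\theta^2}{108}\,\mathrm{rg}f\Big).$$

There are at most $7N^2c_0(T+1)$ triples $(i,\tau,c)$. Also $c_0\le1+216N\Lambda/\theta^2$ and $\theta\ge\lambda/(2NT)$. For large $C_0$, the bound therefore holds for all triples with probability at least $1-e^{-\Lambda/2}$. When $c=c_i(\tau)$, (13) shows that nothing is truncated. Hence, simultaneously for all $i$ and $\tau$,
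$$|Z_{i,\tau}|\le c_i(\tau)\Big(\frac\theta6\,\mathrm{sd}_pf+\frac{\theta^2}{108}\,\mathrm{rg}f\Big).\tag{14}$$

Now take the table of an agent at the moment it becomes certified. We have
$$\Omega\,(\hat pf-pf)=\sum_{\mathcal K}x\,\xi,\qquad\sum_{\mathcal P}x\,\xi=\sum_iZ_{i,\tau_i}.$$
By Lemma 5, the trades that belong to exactly one of $\mathcal K$ and $\mathcal P$ have total amount at most $12\beta\,\Xi$. Together with (14), this gives
$$|\hat pf-pf|\le\frac\Xi\Omega\Big(\frac\theta6\,\mathrm{sd}_pf+\Big(\frac{\theta^2}{108}+12\beta\Big)\mathrm{rg}f\Big).$$
Since $\Omega\ge Nc_0$, Lemma 5 gives $\Xi\le6\Omega$. Finally $\theta^2/18+72\beta\le\lambda\theta$, which proves (2). ∎

### B.3 The number of early plays

**Proof of Theorem 4, part 2.** The plays that an agent makes during the period in which it becomes certified are declared exceptional. There are at most $Nb$ of them in total.

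Now suppose that $j$ is still uncertified at the end of period $k$, and let $i$ be one of its partners. Whenever they exchange in this period, $i$ is uncertified at the start of the round. Otherwise its table would certify $j$.

If $i$ buys from $j$ in all these rounds, the rates of these trades sum to at least $(2^\Lambda-1)\mu/N\ge\mu$. If not, one of the conditions (a), (b), (c) has already failed. In either case, *at least one of the three conditions fails for $(i,j)$ at the end of the period*. We classify the plays of $j$ in period $k$ according to three cases.

*Case 1: condition (a) fails for $j$.* The sales of $j$ in its current stage have total rate at least $\beta$. By Lemma 6, there are at most $R/\beta$ such stages over all agents. Each contains fewer than $2b$ plays, so this case accounts for at most $2bR/\beta$ plays.

*Case 2: condition (a) holds, and (b) fails for at least half of $j$'s partners.* Let $q_k$ be the number of agents for which (b) fails at the end of period $k$. Then $G_{j,k}\le2q_k$. By the first inequality of Lemma 2, at most $2\alpha q_k$ agents fall into this case in period $k$. Lemma 6 gives $\sum_kq_k\le R/\beta$, so this case accounts for at most $2\alpha bR/\beta$ plays.

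The plays in Cases 1 and 2 are also declared exceptional. The total number of exceptional plays is then at most
$$Nb+4\alpha bR/\beta=O\big(\alpha bN\Lambda/(\lambda\theta)\big).$$

*Case 3: condition (a) holds, and (b) fails for fewer than half of $j$'s partners.* These are the regular plays. Condition (c) fails for more than half of the partners. The sales of $j$ in its current stage therefore have total rate at least $\mu\max\{1,G_{j,k}/2\}$. Since (a) holds, this forces $\mu<\beta$, and so $\mu=b/m$.

Consider a stage whose sales have final total rate $y$. It contains fewer than $2b$ plays, and each regular play in it has $G\le2y/\mu$. Summing over all stages of all agents and applying Lemma 6, we conclude that
$$\sum_{\text{regular plays}}G\le4mR=O(N\Lambda^2/\theta^2).\qquad∎$$
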